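\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\arc}{\leftrightarrow}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\hie}{hie}

\title{Learning LWF Chain Graphs with Latent and Selection Variables:\\ an Order Independent Algorithm with $O(n^{k+1})$ Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anterial graphs contain LWF chain graphs and ancestral graphs, and they represent the independence models of LWF chain graphs with latent and selection variables. We give an order independent algorithm that, under faithfulness, recovers the Markov equivalence class of every maximal anterial graph with $n$ vertices and maximum degree $k$. For fixed $k\ge3$ it uses $O(n^{k+1})$ conditional independence tests. This removes the assumption that all variables are observed from the theorem of Javidian, Valtorta and Jamshidi (2020), and lowers their bound of $O(n^{k+2})$. For ancestral graphs it lowers the $O(n^{2k+4})$ bound of FCI+. For fixed $k\ge4$, the number of tests is asymptotically optimal, leading constant included, among algorithms for anterial graphs whose choice of tests ignores the order of the variables. Unrestricted algorithms need $\Omega(n^{k-1})$ tests.
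\end{abstract}

\section{Introduction}
A graphical model records the conditional independencies of a distribution as separations in a graph. \emph{LWF chain graphs} (CGs) \citep{lw,f} allow both directed and undirected edges, and so cover Bayesian networks and Markov networks at once. If some variables are hidden, however, the independencies among the others need not be those of any CG. \citet{sadeghi} introduced \emph{anterial graphs} for this situation. They contain the LWF CGs and the ancestral graphs of \citet{rs}, and they are closed under marginalization and conditioning.

Constraint-based algorithms learn a graph from conditional independence tests. Three lines of work precede ours. Below, $n$ is the number of observed variables and $k$ is the maximum degree of the graph on them.
(1) Fully observed LWF CGs can be learned by the algorithms of \citet{studeny}, \citet{mxg}, \citet{psn} and \citet{jvjmb}. Our starting point is the stable PC-like algorithm of \citet{jvj}, which recovers the pattern of a faithful CG and is order independent in its conservative and majority rule versions. Their bound for the PC-like search is $O(n^{k+2})$ tests.
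(2) Directed acyclic graphs (DAGs) with latent and selection variables can be learned by FCI \citep{sgs}, which may need exponentially many tests even when $k$ is bounded. The FCI+ algorithm of \citet{cmh} needs $O(n^{2k+4})$, and its authors set the goal of coming close to the cost of PC.
(3) \citet{ms} characterize Markov equivalence for a class of graphs with the same models as anterial graphs, and give a canonical representative. Their SGI algorithm identifies it, with a polynomial bound on the number of tests under suitable assumptions. We know of no earlier polynomial bound for anterial graphs that assumes only bounded degree.

The difficulty is that a degree bound does not bound the size of separating sets once variables are hidden. We show that all large separating sets can be assembled cheaply after the PC search has reached sets of size $k-1$. The contributions of this paper are as follows.

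\noindent\textbf{(1)} We give an algorithm, SPC4ANT, that recovers the Markov equivalence class of any maximal anterial graph with $O(n^{k+1}+4^kn^4)$ tests, without being told $k$. For an LWF CG it returns the largest CG (Section \ref{sec:alg}).

\noindent\textbf{(2)} We show that, whatever errors the tests make, its output is an anterial graph, and that neither the output nor the set of tests performed depends on the order of the variables (Section \ref{sec:order}).

\noindent\textbf{(3)} We prove a matching lower bound for algorithms with this symmetry, and show that no algorithm can save more than a factor of order $n^2$ (Section \ref{sec:eval}).

\section{Definitions and Concepts}
Graphs are finite and simple. An edge is a \emph{line} $x-y$, an \emph{arrow} $x\to y$, or an \emph{arc} $x\arc y$. The vertices adjacent to $x$ in $G$ form $\ad_G(x)$, and $G[A]$ is the subgraph induced by $A$. The \emph{chain component} $C(x)$ consists of the vertices reachable from $x$ along lines. We write $\pa(X)$ for the set of vertices with an arrow into $X$, and $\bd(x)$ for the set of $y$ with $y\to x$ or $y-x$.

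A path from $x$ to $y$, possibly of length zero, is \emph{anterior} if each edge is a line or an arrow pointing towards $y$. If there is one, then $x$ is \emph{anterior} to $y$, written $x\preceq y$. It is \emph{strictly} anterior if also $y\not\preceq x$. The set of vertices anterior to some member of $X$ is $\An(X)$, and $X$ is \emph{ancestral} if $\An(X)=X$. We abbreviate $\An(\{u,v\}\cup Z)$ to $\An(u,v,Z)$.

A graph is \emph{anterial} if each edge $xy$ has an arrowhead at $y$ exactly when $y\not\preceq x$. The LWF CGs are the anterial graphs without arcs. Given a graph $H$ and a preorder $\sq$ on its vertices, let $H^{\sq}$ have the adjacencies of $H$, with an arrowhead at $y$ on $xy$ exactly when $y\not\sq x$. The anterior relation of $H^{\sq}$ is contained in $\sq$, so $H^{\sq}$ is anterial.

A \emph{walk} may repeat vertices and edges. Its \emph{sections} are its maximal subwalks made of lines, and a section may be a single vertex. A section is a \emph{collider} if it is not an end section and both adjoining edges have arrowheads at it. A walk is \emph{connecting given $Z$} if every collider section meets $Z$ and every other section avoids $Z$. For distinct $u,v\notin Z$, the set $Z$ \emph{separates} $u$ and $v$, written $u\ind v\mid Z$, if no walk between them is connecting given $Z$. This is $c$-separation, and on CGs it gives the LWF global Markov property \citep{sadeghi}. Separation of sets is defined pairwise.

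Graphs with the same separations are \emph{Markov equivalent}. A graph is \emph{maximal} if any two nonadjacent vertices are separated by some set. A distribution is \emph{faithful} to a graph if its conditional independencies are exactly the separations. A \emph{test} asks whether $u$ and $v$ are independent given $Z$, and its \emph{order} is $|Z|$. Its answer, right or wrong, depends only on $\{u,v\}$ and $Z$.

The following known fact \citep{sadeghi,ls} reduces latent variables $L$ and selection variables $S$ to maximal anterial graphs. We recall its derivation in Appendix \ref{app:A}.

\begin{proposition}\label{prop:latent}
For every LWF CG $G_0$ on a disjoint union $V\cup L\cup S$, there is a maximal anterial graph $G$ on $V$ in which $Z$ separates $u$ and $v$ if and only if $Z\cup S$ separates them in $G_0$. Every LWF CG is itself maximal.
\end{proposition}

Degrees always refer to $G$. Thus $k$ bounds the number of observed variables that cannot be separated from a given one. There is no restriction on the sizes of $L$ and $S$.

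\section{SPC4ANT: a PC-Like Algorithm for Learning Anterial Graphs}\label{sec:alg}
We first review the two searches on which we build. The PC-like search starts from a complete graph $H$. It deletes an edge $uv$ when a subset of $\ad_H(u)$ or of $\ad_H(v)$ separates $u$ and $v$, trying subsets in order of size. With latent variables this can fail.

\begin{example}[Large separating sets in a sparse graph]\label{ex:large}
For $m\ge2$, take the paths
\[
u\arc a_1\arc\cdots\arc a_m,\quad v\arc b_1\arc\cdots\arc b_m,\quad c_1\to\cdots\to c_m\to v,\quad d_1\to\cdots\to d_m\to u,
\]
and add $c_i\gets a_i\gets z_i\to b_i\to d_i$ for each $i$. This graph has maximum degree $4$ and comes from a DAG with one latent variable for each arc. By Lemma \ref{lem:moral} below, $u$ and $v$ can be separated, but only by sets containing every $z_i$. Since $u\ind z_i\mid d_m$ and $v\ind z_i\mid c_m$, the PC-like search never tries such a set. Trying all subsets of $V$ in order of size takes exponentially many tests.
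\end{example}

FCI+ builds large separating sets from stored ones. It guesses up to $k$ vertices adjacent to each of $u$ and $v$, and repeatedly adds the stored separating set of any two vertices already chosen \citep{cmh}. There are up to order $n^{2k}$ guesses. The proof of correctness needs separating sets for all other nonadjacent pairs in $\An(u,v)$, and chain components make this requirement circular.

\begin{example}[Many hard pairs with one anterior set]\label{ex:ties}
Take undirected paths $u_1-\cdots-u_m$ and $v_1-\cdots-v_m$, and add $u_i\arc s_i\to v_i$ and $v_i\arc t_i\to u_i$ for each $i$. All $m^2$ pairs $\{u_i,v_j\}$ have $\An(u_i,v_j)=V$. Each can be separated, but only by sets containing all of $s_1,t_1,\dots,s_m,t_m$.
\end{example}

We address both problems by learning a preorder along with the skeleton, and by starting from the parents of whole chain components.

When the algorithm deletes an edge $uv$ from $H$, it stores a separating set $Z_{uv}$ and finds by testing
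\[
I_{uv}=\{w\notin Z_{uv}\cup\{u,v\}:\ u\dep v\mid Z_{uv}\cup\{w\}\}.
\]
Such vertices are a standard source of arrowheads \citep{ch,cmh}, and \citet{ms} call them inducing vertices. At each stage, define
\[
x\sq y\quad\Longleftrightarrow\quad\text{every stored set $I_{uv}$ that contains $x$ also contains $y$.}
\]
Following FCI+, let the \emph{hierarchy} $\hie(X)$ be the smallest set $T\supseteq X$ that contains $Z_{xy}$ for every deleted pair $x,y\in T$.

At level $j$, the \emph{candidates} for an ordered pair $(u,v)$ are the following sets, where $\bd$, $\pa$ and $C$ refer to the current graph $H^{\sq}$.
\begin{itemize}
\item[(C1)] The set $\{x:x\sq u\}\setminus\{u,v\}$.
\item[(C2)] All subsets of $\bd(u)\setminus\{v\}$, provided that $|\bd(u)|\le j$.
\item[(C3)] The sets $\hie(\{u,v\}\cup P\cup Q)\setminus\{u,v\}$ with $P\in\mathcal P(u)$ and $Q\in\mathcal P(v)$. Here $\mathcal P(x)$ consists of all subsets of $\pa(C(x))$ if $|\pa(C(x))|\le j$, and of $\pa(C(x))$ alone otherwise.
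\end{itemize}
There are at most $1+2^j+4^j$ candidates. Algorithm \ref{alg:main}, which we call SPC4ANT (stable PC-like for anterial graphs), alternates one level of the stable PC search \citep{cm,jvj} with passes over the candidates. Algorithm \ref{alg:prune} shrinks a successful candidate to a separating set inside $\An(u,v)$.

\begin{algorithm}[t]
\caption{SPC4ANT}\label{alg:main}
\KwIn{A set $V$ of variables and a conditional independence test.}
\KwOut{An anterial graph on $V$.}
Start with every pair of vertices adjacent in $H$\;
\For{$j=1,2,\dots$}{
\tcc{PC step}
For every edge $uv$ of $H$, test every set of size $j-1$ contained in $\ad_H(u)\setminus\{v\}$ or in $\ad_H(v)\setminus\{u\}$\;
For every edge $uv$ with a successful set, let $Z_{uv}$ be the union of its successful sets, compute $I_{uv}$, and delete $uv$\;
\tcc{Passes over the candidates}
\Repeat{a pass deletes no edge}{
For every ordered pair $(u,v)$ adjacent in $H$, test all its candidates, and compute $\mathrm{Prune}(u,v,Z)$ for each successful candidate $Z$\;
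For every edge $uv$ with a success in either order, let $Z_{uv}$ be the union of all its pruned sets, compute $I_{uv}$, and delete $uv$\;
}
\lIf{$H$ has maximum degree at most $j$}{\Return $H^{\sq}$}
}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathrm{Prune}(u,v,Z)$}\label{alg:prune}
\Repeat{neither assignment changes $Z$}{
$Z\gets\{w\in Z:\ u\dep w\mid (Z\cup\{v\})\setminus\{w\}\}$\;
$Z\gets\{w\in Z:\ v\dep w\mid (Z\cup\{u\})\setminus\{w\}\}$\;
}
\Return $Z$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that the tests are answered correctly for a distribution faithful to a maximal anterial graph $G$ with $n$ vertices and maximum degree at most $k$, where $1\le k<n$. Then Algorithm \ref{alg:main} stops at a level $j\le k$ and returns a maximal anterial graph $G^*$ that is Markov equivalent to $G$. Every arrowhead of $G^*$ occurs in every maximal anterial graph equivalent to $G$. In particular, if $G$ is an LWF CG, then $G^*$ is the largest CG of its class. The number of tests is at most
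\begin{equation}\label{eq:count}
\binom n2\sum_{i=0}^{k-1}\binom{n-2}{i}+O(4^kn^4),
\end{equation}
with an absolute implied constant.
\end{theorem}

Appendix \ref{app:A} proves correctness and the bound on the level. The count follows from that bound.

\medskip\noindent\textbf{Computational Complexity Analysis of Algorithm \ref{alg:main}.}
The PC steps of levels $1,\dots,k$ account for the first term of \eqref{eq:count}. Every pass except the last of a level deletes an edge. So there are at most $\binom n2+k$ passes, each testing $O(4^kn^2)$ candidates. A pair is pruned only in the pass that deletes it, which gives $O(4^kn^2)$ calls of Algorithm \ref{alg:prune}, each with $O(n^2)$ tests. The sets $I_{uv}$ take $O(n^3)$ tests in all. This proves \eqref{eq:count}, which is $O(n^{k+1})$ for fixed $k\ge3$. The remaining work is polynomial in $n$ per test, with an exponent independent of $k$.

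\section{Stability of SPC4ANT}\label{sec:order}
With sampled data the answers may be wrong, and they need not fit any graph. An algorithm is \emph{order independent} if, for arbitrary answers, relabelling the variables only relabels its output.

We use a stronger property. Consider a deterministic algorithm that works in rounds: from the record of tests and answers so far, it chooses either a new set of tests or an output. Call it \emph{symmetric} if applying a permutation of $V$ to the record applies the same permutation to this choice. For example, the stable PC search is symmetric when all tests of a level are run together.

\subsection{Order Independent Skeleton Recovery}
Freezing adjacency sets, as in the stable PC search, is not enough here. Stored separating sets are reused to form later tests, so they too must be independent of the order.

\begin{example}[Order dependent separating sets]
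In $u-a-b-v$, removing redundant vertices from $\{a,b\}$ one at a time leaves $\{a\}$ or $\{b\}$, according to the order. In contrast, $\mathrm{Prune}(u,v,\{a,b\})=\{a\}$ and $\mathrm{Prune}(v,u,\{a,b\})=\{b\}$ under every order. Their union is again a separating set.
\end{example}

This is why Algorithm \ref{alg:main} stores unions. A union of separating sets inside $\An(u,v)$ always separates $u$ and $v$ (Lemma \ref{lem:sep}). The alternation between the two ends in Algorithm \ref{alg:prune} is modelled on the graphical procedure of \citet{tpp}.

\subsection{Order Independent Arrowhead Recovery}
All arrowheads are read from the single relation $\sq$, which is a preorder whatever the sets $I_{uv}$ are. Hence there are no conflicting orientations to resolve and no edges to mark as ambiguous. The next theorem is proved in Appendix \ref{app:B}.

\begin{theorem}\label{thm:order}
For arbitrary test answers, Algorithm \ref{alg:main} terminates and returns an anterial graph. It is symmetric. In particular, its output and the set of tests it performs are order independent.
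\end{theorem}

\section{Evaluation}\label{sec:eval}
We evaluate the algorithm by its worst-case number of tests. Table \ref{tab} compares it with the earlier bounds, and Theorem \ref{thm:lower}, proved in Appendix \ref{app:C}, limits further improvement.

\begin{table}[ht]
\centering
\caption{Bounds for fixed maximum degree $k\ge3$. The last class contains the other two.}\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & Graphs & Tests\\
\midrule
PC-like \citep{jvj} & LWF CGs & $O(n^{k+2})$\\
FCI+ \citep{cmh} & maximal ancestral graphs & $O(n^{2k+4})$\\
SPC4ANT & maximal anterial graphs & $O(n^{k+1})$\\
\bottomrule
\end{tabular}
\end{table}

Say that an algorithm \emph{learns} $G$ if it returns a graph Markov equivalent to $G$ when tests are answered by separation in $G$.

\begin{theorem}\label{thm:lower}
Fix $k\ge4$. For infinitely many $n$ there is a $k$-regular maximal anterial graph $G$ on $n$ vertices with the following properties.
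\begin{itemize}
\item[(a)] Every symmetric algorithm that learns $G$ performs at least $\binom n2\binom{n-2}{k-1}$ tests on it.
\item[(b)] Every algorithm, possibly randomized, that learns each relabelling of $G$ with probability at least $1/2$ needs $\Omega(n^{k-1})$ tests in the worst case.
\end{itemize}
\end{theorem}

For fixed $k\ge4$, both \eqref{eq:count} and the bound in (a) equal $(1+o(1))\,n^{k+1}/(2(k-1)!)$.

These results have three limits. The lower bounds concern the whole class of maximal anterial graphs, and we do not claim them for the subclass in Proposition \ref{prop:latent}. For algorithms that are not symmetric, including those with merely order independent output, the best exponent remains between $k-1$ and $k+1$. Finally, SPC4ANT uses tests of high order, as any method that finds a separating set in Example \ref{ex:large} must, and it may use them even when no variable is hidden. We make no claim about its statistical power.

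\appendix
\section{Correctness of Algorithm \ref{alg:main}}\label{app:A}
The proof has four parts: facts about separation, a condition under which arrowheads can be removed, a lemma on hierarchies, and the analysis of a run. Throughout, $G$ is anterial.

\subsection{Separation}
A \emph{collider walk} is a single edge, or a walk $x_0,\dots,x_r$ with $r\ge2$ whose first edge has an arrowhead at $x_1$, whose last edge has an arrowhead at $x_{r-1}$, and whose other edges are lines or arcs. Equivalently, every inner position lies in a collider section. For ancestral $A$, the \emph{moral graph} $M_A$ is the undirected graph on $A$ in which distinct vertices are adjacent if a collider walk inside $A$ joins them. If $A\subseteq A'$, then $M_A$ is a subgraph of $M_{A'}$.

An inner non-collider section has an arrow leaving it. Following such arrows along the walk gives:
\begin{itemize}
\item[(F)] A vertex in a non-collider section of a walk is anterior to an end of the walk, or is strictly anterior to the vertices of some collider section.
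\end{itemize}
The first lemma is the analogue of the moralization and augmentation criteria \citep{f,rs}.

\begin{lemma}\label{lem:moral}
Let $u,v\notin Z$ be distinct and let $A=\An(u,v,Z)$. The following are equivalent:
(i) $u\dep v\mid Z$;
(ii) some walk from $u$ to $v$ inside $A$ has all its non-collider sections disjoint from $Z$;
(iii) some path from $u$ to $v$ in $M_A$ avoids $Z$.
\end{lemma}
\begin{proof}
By (F), (i) implies (ii). Conversely, take a walk as in (ii) with the fewest collider sections disjoint from $Z$, and suppose that $w$ lies in such a section. Let $\gamma$ be a shortest anterior path from $w$ to $Z\cup\{u,v\}$. If $\gamma$ ends in $Z$, insert $\gamma$ and then its reverse at $w$. If it ends in $u$ or $v$, use it to replace the part of the walk between $w$ and that end. In each case (ii) still holds, and fewer collider sections are disjoint from $Z$. So the chosen walk is connecting.

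Given (ii), delete the collider sections. Consecutive remaining vertices are equal or adjacent in $M_A$, which gives (iii). Given (iii), concatenate collider walks for the edges of the path. Their inner sections remain colliders, and all other sections consist of vertices of the path. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:max}
$G$ is maximal if and only if no collider walk inside $\An(x,y)$ joins distinct nonadjacent vertices $x,y$. If $x,x_1,\dots,x_{r-1},y$ is such a walk, then $x$ and $y$ are incomparable, $x_1\preceq y$, $x_{r-1}\preceq x$, and the first and last edges are arcs.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:moral}, such a walk prevents separation, and without one $\An(x,y)\setminus\{x,y\}$ separates. On such a walk $x_1\not\preceq x$, so $x_1\preceq y$ and $y\not\preceq x$. Symmetrically, $x_{r-1}\preceq x$ and $x\not\preceq y$. An arrow $x\to x_1$ would give $x\preceq y$, so the first edge is an arc. The last edge is treated in the same way.
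\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:latent}]
\citet[Section 6]{sadeghi} proves that anterial graphs are stable under marginalization and conditioning. That is, the first assertion holds with an anterial graph $G$ that need not be maximal. If $G$ has a walk $\omega$ as in Lemma \ref{lem:max}, add the arc $x\arc y$. The graph stays anterial and $\preceq$ is unchanged. No $M_A$ changes, since in a collider walk the new arc can be replaced by $\omega$. Hence the separations are unchanged, and we repeat until $G$ is maximal. A graph without arcs is maximal by Lemma \ref{lem:max}.
\end{proof}

\begin{lemma}\label{lem:sep}
Suppose that $u\ind v\mid Z$.
\begin{itemize}
\item[(a)] Every $Z'$ with $Z\cap\An(u,v)\subseteq Z'\subseteq\An(u,v)\setminus\{u,v\}$ separates $u$ and $v$.
\item[(b)] Let $I=\{w\notin Z\cup\{u,v\}:u\dep v\mid Z\cup\{w\}\}$. If $w\in I$ and $w\preceq w'$, then $w'\in I$.
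\item[(c)] $\mathrm{Prune}(u,v,Z)$ separates $u$ and $v$ and is contained in $\An(u,v)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $A=\An(u,v,Z)$. Part (a) follows from Lemma \ref{lem:moral}, as $M_{\An(u,v)}$ is a subgraph of $M_A$.

(b) By Lemma \ref{lem:moral}(iii), $w\notin A$, and so $w'\notin A$. Take a walk from $u$ to $v$ that is connecting given $Z\cup\{w\}$. Since $w'$ is outside $A$ and is not strictly anterior to $w$, (F) shows that it lies in no non-collider section. The walk therefore satisfies Lemma \ref{lem:moral}(ii) for $Z\cup\{w'\}$.

(c) Every path from $u$ to $v$ in $M_A$ meets $Z$, and its first vertex in $Z$ survives the first assignment. So the new set separates $u$ and $v$ in $M_A$, and hence in its own, possibly smaller, moral graph. The second assignment is symmetric.

Now let $Z$ and $A$ have their final values. Suppose that $Z\setminus\An(u,v)$ is nonempty, and take a $\preceq$-maximal member $w$. Then $u,v\notin C(w)$, and no arrow leads from $C(w)$ to a vertex of $A$. As $w$ survives both assignments, there are connecting walks from $u$ to $w$ given $(Z\cup\{v\})\setminus\{w\}$, and from $w$ to $v$ given $(Z\cup\{u\})\setminus\{w\}$. Their concatenation lies in $A$, so all its sections in $C(w)$ are colliders. Its other sections keep their types. Thus its non-collider sections avoid $Z$, contrary to Lemma \ref{lem:moral}.
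\end{proof}

\subsection{Removing Arrowheads}
Let $\sq$ be a preorder containing $\preceq$, so that every arrowhead of $G^{\sq}$ is an arrowhead of $G$. A \emph{defect at $p$} is a collider walk of $G$ that starts at $p$, ends at a vertex neither equal nor adjacent to $p$, and has $x\sq p$ for all its inner vertices $x$.

\begin{lemma}\label{lem:straight}
Let $x_1,\dots,x_{m+1}$ be a chordless path of $G$ whose last edge has an arrowhead at $x_m$, and let $x_1,\dots,x_m$ be equivalent under $\sq$. Then either $x_m,\dots,x_1$ is an anterior path, or some subpath is a defect at a vertex $x_i$ with $i<m$.
\end{lemma}
\begin{proof}
If the first alternative fails, take the last $i<m$ such that $x_ix_{i+1}$ has an arrowhead at $x_{i+1}$. Take the first $h>i+1$ such that $x_{h-1}x_h$ has an arrowhead at $x_{h-1}$. The edges between these two are lines, so $x_i,\dots,x_h$ is a defect at $x_i$.
\end{proof}

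The next lemma is related to the descriptions of Markov equivalence by minimal collider paths and minimal inducing walks \citep{zzl,ms}. We prove the form we need directly.

\begin{lemma}\label{lem:equiv}
If there are no defects, then $G'=G^{\sq}$ is Markov equivalent to $G$.
\end{lemma}
\begin{proof}
Primes refer to $G'$. A set that is ancestral in $G'$ is ancestral in $G$.

\medskip\noindent\textbf{Step 1:} \emph{Let $x_0,\dots,x_r$ be a shortest collider walk of $G$, inside a given set, between two given distinct nonadjacent vertices. Then all its arrowheads at inner positions are present in $G'$.}

Call a position $i$ \emph{bad} if, for an inner position $i'=i\pm1$, the edge $x_ix_{i'}$ has an arrowhead at $x_{i'}$ and $x_{i'}\sq x_i$. Suppose that bad positions exist. Choose a bad $i$ with $p=x_i$ maximal under $\preceq$ among the vertices at bad positions, taking $i\in\{0,r\}$ if such a choice is possible. By reversal, assume $i'=i+1$.

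Let $h>i+1$ be the first position with $h=r$ or $x_h\not\sq p$. The edge $x_{h-1}x_h$ has an arrowhead at $x_{h-1}$: if $h<r$, it is not a line and so is an arc. Thus $x_i,\dots,x_h$ is a collider walk with inner vertices $\sq p$. It is not a defect, so $x_h$ is equal or adjacent to $p$. In particular, $(i,h)\ne(0,r)$.

Suppose that $p\preceq x_h$. Then $h$ is bad, so $x_h\preceq p$ by maximality, and hence $h=r$. Our preference for end positions now forces $i=0$, a contradiction. So $p\not\preceq x_h$, and there is an edge $px_h$ with an arrowhead at $p$. If $h<r$, it is an arc. Replacing $x_i,\dots,x_h$ by this edge gives a shorter collider walk, again a contradiction.

\medskip\noindent\textbf{Step 2:} \emph{If $A$ is ancestral in $G'$, then $M_A=M'_A$.}

Step 1 gives $M_A\subseteq M'_A$. Conversely, take a shortest collider walk of $G'$ inside $A$ between two given distinct vertices. Let $x_1,\dots,x_m$ be an inner section, preceded by $b$ and followed by $c$. Both $x_1,\dots,x_m,c$ and $x_m,\dots,x_1,b$ are chordless paths. Indeed, marks in $G'$ depend only on the $\sq$-classes of the ends of an edge, so a chord or repetition would shorten the walk. By Lemma \ref{lem:straight}, the section is an anterior path of $G$ in both directions, so it consists of lines of $G$. The walk is therefore a collider walk of $G$.

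\medskip\noindent\textbf{Step 3:} \emph{Let $A$ be ancestral in $G$ but not in $G'$. There is a set $A_1$, ancestral in $G$, with $A\subsetneq A_1\subseteq\An'(A)$ and the following property. If a path of $M_{A_1}$ joins distinct $x,y\in A$ and has no inner vertex in $A$, then $x$ and $y$ are adjacent in $M_A$.}

There are adjacent vertices $p\in A$ and $q\notin A$ with $q\sq p$. Choose such a pair with $q$ minimal under $\preceq$. Put $C=C(q)$, taken in $G$, and $A_1=A\cup C$. Every edge between $A$ and $C$ has an arrowhead at its end in $C$.

For $z\in\pa(C)$, the walk from $p$ to $q$, along lines of $C$, and on to $z$ is a collider walk with inner vertices $\sq p$. So $z$ is equal or adjacent to $p$. As $z$ is strictly anterior to $q$, minimality gives $z\in A$. Hence $A_1$ is ancestral.

Take a path as in the claim, and concatenate collider walks for its edges. If one of these walks has length at least two and ends in $C$, its edge at that end has an arrowhead at the other vertex. That vertex is then in $A$, so the edge is an arc. Edges within $C$ are lines. It follows that the concatenation is a collider walk from $x$ to $y$ inside $A_1$.

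We may assume that $x,y$ are nonadjacent in $G$. Let $\pi$ be a shortest collider walk between them inside $A_1$. Consider a maximal run of consecutive inner positions of $\pi$ whose vertices are $\sq p$, and suppose that the run meets $C$. Let $a$ be the vertex just outside the run on either side, and let $a^+$ be the next vertex inside it. As in Step 1, $aa^+$ has an arrowhead at $a^+$. Step 1 gives $a^+\not\sq a$, and hence $p\not\sq a$.

The walk from $p$ to $q$, along lines of $C$ to the run, and along the run to $a$ is a collider walk with inner vertices $\sq p$. So $a$ is adjacent to $p$, and this edge has an arrowhead at $p$. If $a$ is at an inner position of $\pi$, then $a\not\sq p$ and the edge is an arc. We can therefore replace each such run by the single vertex $p$. The result is a collider walk from $x$ to $y$ inside $A$.

\medskip
To finish, fix $u,v,Z$. Repeated use of Step 3 enlarges $\An(u,v,Z)$ to $\An'(u,v,Z)$ without changing whether $Z$ separates $u$ from $v$ in the moral graph. Step 2 and Lemma \ref{lem:moral} give the result.
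\end{proof}

\subsection{Hierarchies}
The next lemma plays the role of Lemma 7 of \citet{cmh}. It assumes nothing about pairs whose anterior set equals $\An(u,v)$, and so avoids the circularity of Example \ref{ex:ties}.

\begin{lemma}\label{lem:hie}
Let $F$ be a maximal anterial graph with vertex set $A=\An(u,v)$. Suppose that $u,v$ are nonadjacent and incomparable, and that each is incident to an arc. Let $T\subseteq A$ contain $u$, $v$, $\pa(C(u))$ and $\pa(C(v))$. If any two nonadjacent $x,y\in T$ with $\An(x,y)\ne A$ are separated by a subset of $T$, then $u\ind v\mid T\setminus\{u,v\}$.
\end{lemma}
\begin{proof}
All notation refers to $F$. Call two vertices \emph{linked} if a walk of lines and arcs joins them. The vertices $u,v$ are not linked. Otherwise, going out and back along an arc at each end would give a collider walk between them, contrary to Lemma \ref{lem:max}. No arrow leaves $C(u)$ or $C(v)$, since $A=\An(u,v)$ and $u,v$ are incomparable. It follows that no edge joins these two components.

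A \emph{bridge} between $a,b\in T$ is a walk from $a$ to $b$ inside $\An(a,b)$ such that:
\begin{itemize}
\item it has at least two sections;
\item the edge adjoining each end section has an arrowhead at that section;
\item its inner non-collider sections avoid $T$.
\end{itemize}
We use two facts.

($\alpha$) \emph{If $a,b$ are incomparable, $\An(a,b)\ne A$, and a bridge joins them, then they are linked.} Trim the bridge so that it starts at the last vertex $a'$ of $T$ in its first section and ends at the first vertex $b'$ of $T$ in its last section. By Lemma \ref{lem:moral}(ii), no subset of $T$ separates $a'$ and $b'$. So they are adjacent. Being incomparable, they are joined by an arc.

($\beta$) \emph{Bridges from $a$ to $b$ and from $b$ to $c$ concatenate to a bridge if $b\in\An(a,c)$.} Indeed, the section at the junction is a collider.

Suppose that some walk from $u$ to $v$ is connecting given $T\setminus\{u,v\}$. Take a subwalk $x,s,\dots,t,y$ with $x\in C(u)$, $y\in C(v)$, and no inner vertex in $C(u)\cup C(v)$. The edge $xs$ has an arrowhead at $x$. It is not $s\to x$, since then $s\in T\setminus\{u,v\}$ would lie in a non-collider section. So $x\arc s$, and likewise $t\arc y$. Extend the subwalk along lines so that it starts at $u$ and ends at $v$.

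An inner non-collider section entered through an arrowhead is left by an arrow. Hence this walk has a collider section, $s$ is anterior to the first one, and $t$ is anterior to the last one. Also $s\not\preceq u$ and $t\not\preceq v$. Choosing a vertex of $T$ in each collider section, and using (F) on the pieces between them, we obtain a sequence $u=t_0,t_1,\dots,t_m=v$ such that:
\begin{itemize}
\item $m\ge2$, and the inner terms lie in $T\setminus(C(u)\cup C(v))$;
\item consecutive terms are joined by bridges;
\item $t_1\not\preceq u$ and $t_{m-1}\not\preceq v$.
\end{itemize}
Take a shortest sequence with these properties. If an inner term were anterior to a neighbouring term, that neighbour would be inner by the third property. We could then delete the former by ($\beta$) and keep all three properties. Moreover, neither $u$ nor $v$ is anterior to an inner term. So consecutive terms are incomparable, and each $\An(t_i,t_{i+1})$ omits $u$ or $v$. By ($\alpha$), $u$ and $v$ are linked, a contradiction.
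\end{proof}

\subsection{Analysis of a Run}
From now on $G$ is maximal and the tests are answered correctly. An edge of $H$ is \emph{false} if its ends are nonadjacent in $G$. Unless another graph is named, $\preceq$ and $\An$ refer to $G$.

\begin{lemma}\label{lem:inv}
Throughout the run, $H$ contains the skeleton of $G$, each stored $Z_{uv}$ is a separating set inside $\An(u,v)$, and $\sq$ contains $\preceq$.
\end{lemma}
\begin{proof}
Only separated pairs are deleted. A set $S$ that succeeds in a PC step lies in $\An(u,v)$. Otherwise the smaller separating set $S\cap\An(u,v)$ would have been tested at an earlier level, since adjacency sets only shrink. Pruned sets lie in $\An(u,v)$ by Lemma \ref{lem:sep}(c). The unions separate by Lemma \ref{lem:sep}(a), and the last assertion follows from Lemma \ref{lem:sep}(b).
\end{proof}

\begin{lemma}\label{lem:defect}
If an ancestral set $A$ contains a defect at $p$, then there are $z,w\in A$ such that $pz$ is a false edge of $H$ and $w\in\ad_G(p)\setminus\An(p,z)$.
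\end{lemma}
\begin{proof}
Take a shortest defect $p=x_0,\dots,x_r=z$ at $p$ inside $A$, and put $w=x_1$. Let $x_i$ begin an inner section other than the first. Then $x_0,\dots,x_i$ is a shorter collider walk, so $x_i$ is equal or adjacent to $p$. If $x_i\not\preceq p$, then $p,x_i,\dots,x_r$ is a shorter defect. Hence $x_i\preceq p$, and the whole walk lies in $\An(p,z,w)$.

By Lemma \ref{lem:max}, $w\notin\An(p,z)$. If $pz$ had been deleted, then $w\notin Z_{pz}$, and Lemma \ref{lem:moral} would give $w\in I_{pz}$. Since $p\notin I_{pz}$, this contradicts $w\sq p$.
\end{proof}

\begin{lemma}\label{lem:level}
Suppose that $G$ has maximum degree at most $j$ and that the PC step of level $j$ has been completed.
\begin{itemize}
\item[(a)] No defect at a vertex $p$ ends at a vertex $z\sq p$.
\item[(b)] Let $U$ be a chain component of $G^{\sq}$, with parent set $P$ in $G^{\sq}$, and let $u\in U$. Then $P\subseteq\An(u)$ or $|P|\le j$.
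\end{itemize}
\end{lemma}
\begin{proof}
(a) Otherwise the ancestral set $\{x:x\sq p\}$ contains a defect at $p$. Let $A$ be a minimal ancestral subset of it that contains one. Take $z,w$ from Lemma \ref{lem:defect}. The set $B=\An(p,z)$ omits $w$, so it is a proper subset of $A$ and contains no defect at $p$. All its vertices are $\sq p$. Hence the neighbours of $p$ in $M_B$ are exactly $S=\ad_G(p)\cap B$, and $S$ separates $p$ and $z$. Since $w\notin S$, we have $|S|\le j-1$. The edge $pz$ could therefore not have survived the PC steps, a contradiction.

(b) Choose $u_0\preceq u$ that is minimal in $U$ under $\preceq$, and let $C\subseteq U$ be its chain component in $G$. For $c\in P$, take a shortest path $u_0=x_1,\dots,x_m,c$ with all $x_i\in U$. It is chordless, its last edge has an arrowhead at $x_m$, and $c\sq x_i$ for all $i$. By (a) and Lemma \ref{lem:straight}, $x_m\preceq u_0$, so $x_m\in C$. Thus every $c\in P$ has an edge in $G$ with an arrowhead at a vertex of $C$.

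If all these edges are arrows, then $P\subseteq\An(u)$. Otherwise $G$ has an arc $x\arc c$ with $x\in C$ and $c\in P$. For any $c'\in P$, start with $x\arc c\arc x$, continue along lines of $C$, and end at $c'$. This is a collider walk all of whose vertices are $\sq x$. By (a), $c'$ is adjacent to $x$. So $P\subseteq\ad_G(x)$ and $|P|\le j$.
\end{proof}

\begin{lemma}\label{lem:skel}
If $G$ has maximum degree at most $j$, then $H$ is the skeleton of $G$ at the end of level $j$.
\end{lemma}
\begin{proof}
Consider the last pass of the level, in which no candidate succeeds. Suppose that $uv$ is a false edge with $v\sq u$. By Lemma \ref{lem:level}(a), $u$ and $v$ are nonadjacent in the moral graph of $\{x:x\sq u\}$, so candidate (C1) succeeds. Hence the ends of every false edge are incomparable under $\sq$. In particular, $H^{\sq}$ and $G^{\sq}$ have the same lines and arrows, and so the same boundaries, chain components and parent sets.

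Suppose that a false edge exists, and choose one, $uv$, with $A=\An(u,v)$ minimal under inclusion. By Lemma \ref{lem:defect}, $A$ contains no defect. By Lemma \ref{lem:equiv} applied to $G[A]$, the graph $F=G^{\sq}[A]$ is equivalent to $G[A]$. As $A$ is ancestral, the separations of $F$ are therefore those of $G$ within $A$, and $F$ is maximal. In $F$, the vertices $u,v$ are incomparable and every vertex is anterior to one of them.

\textbf{Case 1:} one of the two vertices, say $u$, has no arc in $F$. No arrow of $F$ leaves $u$, so every collider walk of $F$ from $u$ is a single edge. Hence $\bd_F(u)$ separates $u$ and $v$. It is contained in the boundary of $u$ in $G^{\sq}$, which has at most $j$ elements. So it is a candidate of type (C2).

\textbf{Case 2:} both vertices have arcs in $F$. Let $P$ and $Q$ be the intersections with $A$ of the parent sets of their chain components in $G^{\sq}$. By Lemma \ref{lem:level}(b), $P\in\mathcal P(u)$ and $Q\in\mathcal P(v)$. These sets contain the corresponding parent sets in $F$. Put $T=\hie(\{u,v\}\cup P\cup Q)$. By Lemma \ref{lem:inv}, $T\subseteq A$.

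Let $x,y\in T$ be nonadjacent with $\An_F(x,y)\ne A$. Then $\An(x,y)\subseteq\An_F(x,y)\subsetneq A$. By the choice of $uv$, the edge $xy$ has been deleted, and so $T$ contains the separating set $Z_{xy}$. Lemma \ref{lem:hie} now shows that the candidate $T\setminus\{u,v\}$, of type (C3), separates $u$ and $v$.

In both cases a candidate succeeds, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:skel}, the algorithm stops by level $k$. If it stops at level $j$, then $H$, and therefore $G$, has maximum degree at most $j$. So $H$ is the skeleton of $G$, by the same lemma. There are then no defects, by Lemma \ref{lem:defect}, and $G^*=G^{\sq}$ is equivalent to $G$ by Lemma \ref{lem:equiv}. Having the same skeleton and separations as $G$, it is maximal.

Every arrowhead of $G^*$ occurs in $G$. The run depends only on the separations, so the same holds for every maximal anterial graph equivalent to $G$. If one of these is an LWF CG, then $G^*$ has no arcs, and its arrows occur in every equivalent CG. It is thus the largest CG. The tests were counted in Section \ref{sec:alg}.
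\end{proof}

\section{Proof of the Theorem in Section \ref{sec:order}}\label{app:B}
\begin{proof}[Proof of Theorem \ref{thm:order}]
Each repetition in Algorithm \ref{alg:prune}, except the last, shrinks $Z$. Each pass of a level, except the last, deletes an edge. The stopping condition holds by level $n-1$. So the algorithm terminates. The relation $\sq$ is reflexive and transitive for any family of sets $I_{uv}$, so $H^{\sq}$ is anterial.

Take as a round the tests of a PC step, the candidates of a pass, one assignment in all running calls of Algorithm \ref{alg:prune}, or the computation of the new sets $I_{uv}$. No answer within a round affects the other tests of that round. Its tests, and the update that follows it, are defined from the current state by unions, set membership, cardinalities, reachability and closure. All of these commute with permutations of $V$. By induction on the rounds, relabelling the answers relabels every state, every set of tests and the output.
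\end{proof}

\section{Proof of the Theorem in Section \ref{sec:eval}}\label{app:C}
We use the familiar method of following a run in which every answer is ``dependent''. For lower bounds on tests for Markov networks and DAGs, see \citet{kfp} and \citet{fzu}. The task here is to find a graph of degree $k$ in which neither small nor large sets separate anything.

\subsection{Construction of the Graph}
For fixed $d\ge3$ there is an $\varepsilon>0$ with the following property. For all large even $N$, some $d$-regular, $d$-connected graph on $N$ vertices has at least $\varepsilon|X|$ edges leaving each set $X$ of at most $N/2$ vertices. A random $d$-regular graph has both properties with probability tending to one \citep{wormald,bollobas}.

Let $m$ be large and even. The graph $G$ has three kinds of chain components.
\begin{enumerate}
\item There are five \emph{tops} $U_i=\{i\}\times\{1,\dots,m\}$, for $i\in\mathbb Z_5$. Each is a connected $(k-2)$-regular undirected graph. Put $\varphi(i,l)=(i+1,l)$.
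\item Each top vertex $u$ has a \emph{link} $s_u-a_u-b_u-t_u$. We add the edges $u\arc s_u$, $b_u\arc a_{\varphi^2(u)}$ and $t_u\to\varphi(u)$.
\item Give each of $s_u,t_u$ its own $k-2$ new parents, and each of $a_u,b_u$ its own $k-3$ new parents. These $5m(4k-10)$ vertices form the \emph{base} $B$. On $B$, place an undirected graph as above with $d=k-1$.
\end{enumerate}
The graph is $k$-regular, with $n=5m(4k-5)$. Arrows go from the base to links and from links to tops. The link of $u\in U_i$ is anterior only to itself and to $U_{i+1}$. So arcs join incomparable vertices, and $G$ is anterial.

\begin{lemma}\label{lem:hard}
$G$ is maximal. For every nonempty ancestral $A$, the skeleton of $G[A]$ is $(k-1)$-connected. If $u\ind v\mid Z$, then $Z\cup\{u,v\}$ misses some top, and $k-1\le|Z|\le n-2-m$.
\end{lemma}
\begin{proof}
If $G$ were not maximal, Lemma \ref{lem:max} would give distinct nonadjacent $x,y$ and arcs $x\arc x'$ and $y\arc y'$ with $x'\preceq y$ and $y'\preceq x$. The base has no arcs, so there are three cases.
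\begin{itemize}
\item Both $x$ and $y$ are in links. Then both arcs join these two links. At most one arc joins two links, so $x\arc y$, a contradiction.
\item $x\in U_i$ and $y\in U_h$. Then $h=i+1$ and $i=h+1$, which is impossible modulo $5$.
\item $x\in U_i$ and $y$ is in a link. Then $x'=s_x$, so $y\in\{a_x,b_x\}$, and $y'$ is in the link of a vertex of $U_{i\pm2}$. Such a link is not anterior to $U_i$.
\end{itemize}

Every nonempty ancestral set contains $B$. Each $x\notin B$ has $k-1$ paths to $B$ inside $\An(x)$, of length at most three and disjoint except at $x$. A link vertex uses its own parents, and one parent of each neighbour in its link. A top vertex uses its own parent and the parents of its $k-2$ neighbours in the top, continuing from each into $B$. Since $B$ is $(k-1)$-connected, so is the skeleton of $G[A]$. This skeleton is contained in $M_A$, so separating sets have at least $k-1$ elements.

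Every vertex has an edge with an arrowhead at its other end, and that end is outside $B$. The set $V\setminus B$ is connected by lines and arcs. Hence $M_V$ is complete. If $Z\cup\{u,v\}$ meets every top, then $\An(u,v,Z)=V$, and so $u\dep v\mid Z$.
\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) As long as all answers are ``dependent'', the record of a symmetric algorithm is invariant under all permutations of $V$, by induction on the rounds. Its next set of tests is then invariant, and so contains either all or none of the tests of each order. An invariant output cannot be equivalent to $G$, which has both separable and inseparable pairs. So there is a first round in which some test is answered ``independent''. By Lemma \ref{lem:hard}, its order $\ell$ satisfies $k-1\le\ell\le n-2-(k-1)$. That round contains at least $\binom n2\binom{n-2}{\ell}\ge\binom n2\binom{n-2}{k-1}$ tests.

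(b) Constants below depend only on $k$. Relabel $G$ uniformly at random. We first show that a fixed test, of any order $\ell$, is answered ``independent'' with probability $O(n^{-(k-1)})$. It suffices to fix $G,u,v$ and let $Z$ be a uniform $\ell$-subset of $V\setminus\{u,v\}$.

Suppose that $u\ind v\mid Z$, and put $A=\An(u,v,Z)$. The connected components of $u$ and $v$ in the skeleton of $G[A\setminus Z]$ are distinct, so one of them, $R$, contains at most half of $B$. Let $Y\subseteq Z$ consist of the vertices of $A\setminus R$ adjacent to $R$, and put $i=|Y|$. By Lemma \ref{lem:hard}, $i\ge k-1$. Expansion gives $\varepsilon|R\cap B|\le ki$. The short paths in the proof of that lemma put every vertex of $R$ within distance three of $(R\cap B)\cup Y$. Thus $R\cup Y$ is a connected set of size $O(i)$ containing $u$ or $v$.

A vertex lies in at most $k^{2s}$ connected sets of size $s$, as one sees by traversing a spanning tree. So there is a constant $K$ such that, for the given $u,v$, at most $K^i$ sets of size $i$ can occur as $Y$.

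The set $Z$ must also miss a top that contains neither $u$ nor $v$. Put $\theta=1-m/n$, a constant less than one. For a given $Y$ and a given such top, the probability that $Z$ contains $Y$ and misses the top is at most $(\ell/(n-2))^i\theta^{\ell-i}$. The probability that it misses the top is at most $\theta^\ell$. With $\rho=K\ell/(\theta(n-2))$, we obtain
\[
\Pr(u\ind v\mid Z)\le5\,\theta^{\ell}\min\Bigl\{1,\sum_{i\ge k-1}\rho^i\Bigr\}.
\]
If $\rho\le1/2$, this is $O(\theta^\ell\ell^{k-1}n^{-(k-1)})=O(n^{-(k-1)})$, uniformly in $\ell$. Otherwise $\ell=\Omega(n)$, and the bound is exponentially small in $n$.

Now take an algorithm that performs at most $q$ tests on each relabelling, and fix its random choices. Follow its run for up to $q$ tests, answering ``dependent'' each time. With probability $1-O(qn^{-(k-1)})$ over the relabelling, these are the true answers, and the output is a fixed graph. That graph can be correct only if it has an inseparable pair, and a fixed such pair is an edge of the relabelled $G$ with probability $k/(n-1)$. Averaging over the random choices gives
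\[
\tfrac12\le O(qn^{-(k-1)})+\frac{k}{n-1},
\]
so $q=\Omega(n^{k-1})$.
\end{proof}

\end{document}
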